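# The Gaussian Kalman–Wasserstein KL Divergence Is Differentially Transcendental in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman–Wasserstein KL divergence between Gaussians, evaluated along the dual geodesic of a quadratic potential, has an elementary formula when the covariances commute. We determine how far this formula can be extended. In dimension at least two, for distinct means and almost every pair of covariances, the divergence satisfies no algebraic differential equation in the regularization parameter or in the noise level. Hence no finite composition of elementary, error, Bessel or elliptic functions represents it. On a connected covariance model with a differentially algebraic parametrization and a free scale, the divergence is differentially algebraic in the means and parameters if and only if all matrices of the model commute. We also show that the equal-covariance formula remains approximately valid. If the covariances agree up to a factor $k$ in the Loewner order, it gives the mean term up to factors polynomial in $1+\log k$, uniformly in the dimension and the noise level.

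## 1. Introduction

The Kalman–Wasserstein KL (KWKL) divergence of Stein, Datar & Ay (2026) is a time-weighted action,
$$
D_\lambda(\mu\mid\nu)=\int_0^1 t\;\mathbb E_{\gamma_t}\big[\nabla f^\top C_t\nabla f\big]\,dt,\qquad C_t=\operatorname{Cov}(\gamma_t)+\lambda I. \tag{1}
$$
Here $\lambda>0$, and the dual geodesic $\gamma$ from $\mu$ to $\nu$ is transported by the velocity field $C_t\nabla f$, with a potential $f$ that does not depend on time.

For Gaussians one takes $f$ quadratic. If the covariances are equal, (1) becomes $\frac12\Delta m^\top(\Sigma+\lambda I)^{-1}\Delta m$, where $\Delta m$ is the difference of the means. Thus $\lambda$ acts as a noise floor, which makes the divergence useful as a control penalty. An elementary formula is also known for commuting covariances.

One might expect commutativity to be a technical assumption, since neither summand of $C_t$ requires it. For $C_t=I$, the geodesic equations are linear with constant coefficients. For $C_t=\operatorname{Cov}(\gamma_t)$, they are invariant under all invertible linear maps, and one such map diagonalizes both covariances. We prove that for the sum there is an obstruction of the kind that Hölder (1887) found for the Gamma function.

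### 1.1. Prior Work and Contributions

The Kalman–Wasserstein metric is due to Garbuno-Inigo et al. (2020). The Wasserstein KL divergence was introduced by Ay (2024) and computed for all pairs of Gaussians by Datar & Ay (2026).

The closest work is Stein et al. (2026). They give the commuting formula in their Section 4.1. For arbitrary covariances, their Appendix A.6 computes the covariance term. It expresses the mean term through the solution of a matrix ODE, assuming that a certain matrix is invertible.

Our obstruction uses the coefficient recursion of Hurwitz (1889); see also Denef & Lipshitz (1984). The idea of detecting non-integrability through the resonances of a first-order perturbation goes back to Poincaré (1892).

Our contributions are as follows.

1. We show that the Gaussian dual geodesic always exists, which removes the invertibility assumption (Proposition 2.1).
2. For $d\ge2$, distinct means and almost all covariances, we prove that the divergence is differentially transcendental in $\lambda$ and in the noise level (Theorem 3.3).
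3. For covariance models in the sense of Definition 3.4, we prove that commutativity is necessary and sufficient for a closed form (Theorem 3.5).
4. For arbitrary covariances, we bound the mean term above and below by the noise-floor formula, with dimension-free polylogarithmic losses (Theorem 4.1).

Notation is collected in the appendix.

## 2. Dual Geodesics Between Gaussians

Let $\mu=\mathcal N(m_0,\Sigma_0)$ and $\nu=\mathcal N(m_1,\Sigma_1)$ be nondegenerate Gaussians on $\mathbb R^d$, and set $\Delta m=m_1-m_0$. For $f(x)=\frac12x^\top Bx+b^\top x$ with $B$ symmetric, the dual geodesic is Gaussian and solves
$$
\dot m_t=C_t(Bm_t+b),\qquad \dot\Sigma_t=C_tB\Sigma_t+\Sigma_tBC_t,\qquad C_t=\Sigma_t+\lambda I. \tag{2}
$$

Throughout, $D_\lambda$ denotes the action (1) of this geodesic, which is the quantity computed by Stein et al. (2026). They identify it with an infimum over all potentials by assuming a uniqueness conjecture. We do not use that conjecture and make no claim about the infimum.

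**Proposition 2.1 (Well-posedness).** *Exactly one pair $(B,b)$ gives a solution of (2) on $[0,1]$ from $\mu$ to $\nu$. There are real-analytic functions $V\ge0$ and $H\succ0$ on $\mathrm{Sym}_+^2$ such that*
$$
D_\lambda(\mu\mid\nu)=V\Big(\frac{\Sigma_0}\lambda,\frac{\Sigma_1}\lambda\Big)+\Delta m^\top H_\lambda\Delta m,\qquad H_\lambda=\frac1\lambda H\Big(\frac{\Sigma_0}\lambda,\frac{\Sigma_1}\lambda\Big). \tag{3}
$$
*For $\lambda=1$ and $N_t=\Sigma_tC_t^{-1}$, we have*
$$
e^B=N_0^{-1/2}\big(N_0^{1/2}N_1N_0^{1/2}\big)^{1/2}N_0^{-1/2},\qquad V=\tfrac12\operatorname{tr}(B\Sigma_1)-\tfrac14\log\frac{\det C_1}{\det C_0}. \tag{4}
$$

*Proof.* See Appendix A.1. ∎

The formulas (4) are those of Stein et al. (2026), as is the following example.

**Example 2.2 (Commuting covariances).** The function $H$ is equivariant under orthogonal conjugation and acts blockwise on block-diagonal pairs. The commuting case therefore reduces to $d=1$, where
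$$
H(s,s')=\frac{s'\log\frac{s'}s-(1+s')\log\frac{1+s'}{1+s}}{4(\sqrt{s'}-\sqrt s)^2},\qquad H(s,s)=\frac1{2(1+s)}. \tag{5}
$$

**Remark 2.3.** For elliptic distributions with a common generator, the mean and covariance also solve (2), and the action is the same. All our results apply to them.

## 3. Closed Forms and Commutativity

To rule out closed forms, we use a class much larger than the elementary functions; see Rubel (1989) for a survey.

**Definition 3.1 (Closed form).** Let $F$ be real-analytic on a connected open subset of a Euclidean space. It is *differentially algebraic (DA) in the variable $a$* if
$$
Q(F,\partial_aF,\dots,\partial_a^rF)\equiv0 \tag{6}
$$
for some nonzero real polynomial $Q$ that does not depend on the other variables. We say that $F$ is *DA*, or *has a closed form*, if it is DA in each variable. Otherwise it is *differentially transcendental*.

Algebraic functions, $\exp$, $\log$, the error function and Lambert's function are DA. So are Bessel, hypergeometric, elliptic and Painlevé functions with fixed parameters. We use the following standard facts.

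**Lemma 3.2 (Closure properties).**

1. *The relation (6) persists under analytic continuation and when the other variables are fixed.*
2. *$Q$ can be chosen with integer coefficients.*
3. *Being DA in $a$ is preserved by arithmetic operations, roots and all partial derivatives.*
4. *Compositions of DA maps are DA.*

*Proof.* See Appendix A.2. ∎

The square root and logarithm of a positive definite matrix are DA. Indeed, they are analytic, and where the spectrum is simple they are built from algebraic functions and logarithms. Hence $V$ is DA, and the question concerns only the mean term.

**Theorem 3.3 (Generic transcendence).** *Let $d\ge2$ and $m_0\ne m_1$. For all $(\Sigma_0,\Sigma_1)$ outside a meagre Lebesgue-null subset of $\mathrm{Sym}_+^2$, neither*
$$
\lambda\mapsto D_\lambda\big(\mathcal N(m_0,\Sigma_0)\mid\mathcal N(m_1,\Sigma_1)\big)
$$
*nor, for any fixed $\lambda>0$,*
$$
\rho\mapsto D_\lambda\big(\mathcal N(m_0,\rho\Sigma_0)\mid\mathcal N(m_1,\rho\Sigma_1)\big)
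$$
*is DA on any open interval.*

*Proof.* See Appendix A.5. ∎

Both hypotheses are necessary, by (4) and (5). Structured covariances usually form null sets, so they need a separate statement.

**Definition 3.4 (Covariance model).** A *covariance model* is a family $\{aS(\theta):a>0,\ \theta\in\Theta\}$, where $\Theta$ is a connected open subset of a Euclidean space and $S\colon\Theta\to\mathrm{Sym}_+$ has DA entries.

**Theorem 3.5 (Commutativity criterion).** *Fix $\lambda>0$ and a covariance model. The function*
$$
(\Delta m,a,\theta,c,\theta')\mapsto D_\lambda\big(\mathcal N(0,aS(\theta))\mid\mathcal N(\Delta m,cS(\theta'))\big)
$$
*has a closed form on some nonempty open set if and only if $S(\theta)S(\theta')=S(\theta')S(\theta)$ for all $\theta,\theta'\in\Theta$.*

*Proof.* See Appendix A.6. ∎

**Example 3.6.** Diagonal, circulant, equicorrelated and tridiagonal Toeplitz covariances each form a commuting model, so they admit closed forms.

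There is no closed form for the one-factor model $S(\theta)=I+\theta\theta^\top$ with $d\ge2$. There is none for the autoregressive model $S(\theta)_{ij}=\theta^{|i-j|}$, $|\theta|<1$, with $d\ge3$, because the matrix coefficients of $\theta$ and $\theta^2$ do not commute.

Both theorems are proved by differentiating $H$ at a commuting pair and letting the target covariance degenerate. This produces a power series whose coefficients are rational functions of a parameter. For each odd prime $n$, the $n$th coefficient has $n-1$ new poles, whereas an algebraic differential equation allows only boundedly many.

## 4. The Noise Floor for Arbitrary Covariances

Although the mean term has no closed form, it stays close to the equal-covariance formula.

**Theorem 4.1 (Dimension-free bounds).** *There is an absolute constant $K$ with the following property. Let $d\ge1$, $\lambda>0$ and $k\ge1$, and suppose that $k^{-1}\Sigma_0\preceq\Sigma_1\preceq k\Sigma_0$. Then*
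$$
\frac{(\Sigma_0+\lambda I)^{-1}}{K(1+\log k)}\ \preceq\ H_\lambda\ \preceq\ K(1+\log k)^3\,(\Sigma_0+\lambda I)^{-1}.
$$

*Proof.* See Appendix A.7. ∎

At least one logarithm is needed in the upper bound, since (5) gives $H(1/k,1)\sim\frac14\log k$ as $k\to\infty$.

**Remark 4.2 (Control with mismatched noise).** Suppose that the controlled transition law is $\mathcal N(\mathsf Ax+\mathsf Bu,\Sigma_0)$ and the reference law is $\mathcal N(\mathsf Ax,\Sigma_1)$. By (3), the penalty is a constant plus $u^\top\mathsf B^\top H_\lambda\mathsf Bu$, so a linear-quadratic problem remains linear-quadratic. By Theorem 4.1, $H_\lambda$ stays bounded and uniformly positive definite when the covariances degenerate, provided that $k$ and $\|\Sigma_0\|$ stay bounded and $\lambda$ is fixed.

## 5. Conclusions and Future Work

The commuting formula of Stein et al. (2026) already covers every covariance model on which the Gaussian KWKL divergence has a closed form, in the sense of Definitions 3.1 and 3.4. On other models, one can integrate a linear ODE, which is always well-posed, or use the bounds of Theorem 4.1. It would be interesting to apply the same pole count to the Stein divergence with a bilinear kernel, whose known formula also assumes commutativity.

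# Appendix

**Notation.** $\mathrm{Sym}_+$ is the cone of positive definite $d\times d$ matrices, $\preceq$ is the Loewner order, and $\|A\|$ is the operator norm. We write $\|v\|_A^2=v^\top Av$, and $[a^n]F$ is the coefficient of $a^n$ in $F$. Once we have reduced to $\lambda=1$, we set $P_t=C_t^{-1}=I-N_t$ and $r_t=Bm_t+b$.

**Structure of the appendix.** Appendices A.1 and A.2 prove the preliminary statements. Appendices A.3 and A.4 compute the first variation of $H$ and show that it is not DA. Appendices A.5–A.7 prove the three theorems, and Appendix B discusses limitations.

## A. Proofs

### A.1. Proof of Proposition 2.1

The substitution $x\mapsto x/\sqrt\lambda$ preserves the action and reduces (2) to $\lambda=1$. This gives the scaling in (3). From now on, $\lambda=1$.

By (2), $\dot N_t=P_t\dot\Sigma_tP_t=BN_t+N_tB$, so
$$
N_t=e^{tB}N_0e^{tB}. \tag{7}
$$
The equation $RN_0R=N_1$ has a unique positive definite solution, which forces the formula for $B$ in (4).

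Conversely, take this $B$ and define $N_t$ by (7). The function $\|N_t\|=\|N_0^{1/2}e^{2tB}N_0^{1/2}\|$ is convex in $t$ and is less than $1$ at both endpoints. Hence $\Sigma_t=(I-N_t)^{-1}-I$ is positive definite and solves the covariance equation on $[0,1]$.

Let $\dot\Psi_t=BC_t\Psi_t$ with $\Psi_0=I$. Then $r_t=\Psi_tr_0$, and the total displacement of the mean is $Wr_0$, where $W=\int_0^1C_t\Psi_t\,dt$. Moreover,
$$
\tfrac d{dt}f(m_t)=r_t^\top C_tr_t. \tag{8}
$$
If $Wr_0=0$, the mean returns to its starting point, so (8) forces $r_0=0$. Thus $W$ is invertible, and $b=W^{-1}\Delta m-Bm_0$ is uniquely determined.

The expectation in (1) equals $\operatorname{tr}(BC_tB\Sigma_t)+r_t^\top C_tr_t$. The first term is nonnegative and is the derivative of $\frac12\operatorname{tr}(B\Sigma_t)$. Since $\frac d{dt}\log\det C_t=2\operatorname{tr}(B\Sigma_t)$, integration by parts gives the formula for $V$. The second term gives
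$$
H=W^{-\top}\Big(\int_0^1t\,\Psi_t^\top C_t\Psi_t\,dt\Big)W^{-1}\succ0.
$$
Analyticity follows from the analytic dependence of ODE solutions on parameters. ∎

For later use, (8) also gives
$$
\Delta m^\top H\Delta m=f(m_1)-\int_0^1f(m_t)\,dt. \tag{9}
$$

### A.2. Proof of Lemma 3.2

Part 1 is the identity theorem.

Choose $Q$ in (6) of minimal order $r$, and then of minimal degree. The derivative of $Q$ in its last argument does not vanish identically along $F$. Differentiating (6) therefore expresses $\partial_a^{r+1}F$ rationally in the lower derivatives. It follows that $F$ is DA in $a$ exactly when its $a$-derivatives generate a field of finite transcendence degree over $\mathbb R$. This proves closure under arithmetic operations, roots and $\partial_a$.

These derivatives lie in the field generated over $\mathbb Q$ by $F,\dots,\partial_a^rF$ and the coefficients of $Q$. They are thus algebraically dependent over $\mathbb Q$, which proves part 2.

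Differentiating (6) in another variable $p$ gives a nontrivial linear relation among the $a$-derivatives of $\partial_pF$. Its coefficients are polynomials in the $a$-derivatives of $F$, so the transcendence degree remains finite. This completes part 3.

If $F$ is DA in each variable, induction on the total order shows that finitely many partial derivatives generate a field containing all the others. For a DA map $\varphi$, the chain rule then places all derivatives of $F(\varphi(x)+z)$ in one finitely generated field. This function is therefore DA in $(x,z)$, and setting $z=0$ proves part 4. ∎

### A.3. The first variation at a commuting pair

Let $d\ge2$, and let $\Sigma_0,\Sigma_1$ be diagonal. By equivariance under diagonal sign matrices, the derivative of $H_{12}$ in a direction $(Y_0,Y_1)$ has the form
$$
J_0\,(Y_0)_{12}+J_1\,(Y_1)_{12}.
$$
For the same reason, varying the $(1,2)$ entries of the covariances changes only $H_{12}=H_{21}$ to first order. Since $H$ acts blockwise, $J_0$ and $J_1$ can be computed with $d=2$.

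Along the geodesic, write $\Sigma_t=\operatorname{diag}(s_i(t))$ and $B=\operatorname{diag}(\beta_i)$. Set
$$
x_i(t)=\frac{s_i(t)}{1+s_i(t)}=x_i(0)e^{2\beta_it},\qquad q_i=\sqrt{1+s_i}=(1-x_i)^{-1/2},
$$
$$
\delta_i=\sqrt{s_i(1)}-\sqrt{s_i(0)},\qquad \chi=\sqrt{s_1s_2}\,q_1q_2.
$$
We study the analytic function of the four endpoint eigenvalues
$$
T=2\delta_1\delta_2\big(\chi(0)J_0+\chi(1)J_1\big). \tag{10}
$$

Let $w_j=4^{-j}\binom{2j}j$ and $h_j=\sum_{i=0}^{j-1}\frac1{2i+1}$. Define
$$
\Phi(x;\alpha,\kappa)=\sum_{\substack{j,l\ge0\\ j+l\ge1}}w_jw_l\,\frac{j(h_l+\kappa_2)+\alpha l(h_j+\kappa_1)}{j+\alpha l}\,x_1^jx_2^l.
$$
This series converges locally uniformly, and is thus holomorphic, for $|x_1|,|x_2|<1$, $\operatorname{Re}\alpha>0$ and $\kappa\in\mathbb C^2$.

**Lemma A.1.** *Suppose that $\beta_1,\beta_2<0$. Put $\alpha=\beta_2/\beta_1$, $p_i=\sqrt{s_i(1)}/\delta_i$ and*
$$
\kappa_i=(1-p_i)\big(\beta_is_i(1)-\log q_i(1)\big)-p_i\log q_i(0).
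$$
*Then $T=\Phi(x(1);\alpha,\kappa)-\Phi(x(0);\alpha,\kappa)$.*

*Proof.* Keep $B$ and $\Delta m$ fixed, and give $N_0$ the off-diagonal entry $\varepsilon\sqrt{x_1(0)x_2(0)}$. By (7), the off-diagonal entry of $N_t$ is $\varepsilon\sqrt{x_1(t)x_2(t)}$. To first order, $C_t$ and $\Sigma_t$ acquire the off-diagonal entry $\varepsilon\chi(t)$ and keep their diagonals. Hence, with $\bar\eta_i=\Delta m_i/\delta_i$,
$$
\partial_\varepsilon\big|_{\varepsilon=0}\,\Delta m^\top H\Delta m=\bar\eta_1\bar\eta_2T. \tag{11}
$$

Write $(m_t+B^{-1}b)_i=\sqrt{s_i(t)}\,\eta_i(t)$. We have $\dot s_i=2\beta_is_iq_i^2$ and $\dot q_i=\beta_is_iq_i$. Up to $O(\varepsilon^2)$, the mean equation therefore becomes
$$
\dot\eta_1=\varepsilon q_1\dot q_2\eta_2,\qquad\dot\eta_2=\varepsilon q_2\dot q_1\eta_1,
$$
with boundary conditions $\sqrt{s_i(1)}\eta_i(1)-\sqrt{s_i(0)}\eta_i(0)=\Delta m_i$. Set $A_1(t)=\int_0^tq_1\,dq_2$ and $A_2(t)=\int_0^tq_2\,dq_1$. The solution is
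$$
\eta_i(t)=\bar\eta_i+\varepsilon\bar\eta_{3-i}\big(A_i(t)-p_iA_i(1)\big)+O(\varepsilon^2).
$$

Up to a constant, $f(m_t)=\frac12\sum_i\beta_is_i\eta_i^2$. Insert this into (9), use $\beta_is_i\,dt=d\log q_i$, and compare with (11):
$$
T=\sum_{i=1}^2\Big[\beta_is_i(1)(1-p_i)A_i(1)-\int_0^1\big(A_i(t)-p_iA_i(1)\big)\,d\log q_i\Big].
$$
Integration by parts yields
$$
T=\int_0^1(\log q_1+\kappa_1)\,q_1\,dq_2+\int_0^1(\log q_2+\kappa_2)\,q_2\,dq_1.
$$

The binomial series and its derivative in the exponent give $q_i=\sum_jw_jx_i^j$ and $q_i\log q_i=\sum_jw_jh_jx_i^j$. The claim follows by termwise integration, because
$$
\int_0^1x_1^j\,d(x_2^l)=\frac{\alpha l}{j+\alpha l}\big[x_1^jx_2^l\big]_0^1,\qquad
\int_0^1x_2^l\,d(x_1^j)=\frac{j}{j+\alpha l}\big[x_1^jx_2^l\big]_0^1.\qquad∎
$$

### A.4. Counting poles

The next lemma is Hurwitz's argument, with poles in place of prime divisors of denominators.

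**Lemma A.2.** *Suppose that $G=\sum_nG_n(\sigma)a^n\in\mathbb C(\sigma)[[a]]$ satisfies (6). Then the number of poles of $G_n$ in $\mathbb C$ that are not poles of any of $G_0,\dots,G_{n-1}$ is bounded independently of $n$.*

*Proof.* Let $\mathcal D=a\partial_a$. Rewriting (6) gives a nonzero $Q\in\mathbb C[a][Y_0,\dots,Y_r]$ with
$$
Q[G]:=Q(G,\mathcal DG,\dots,\mathcal D^rG)=0.
$$
Choose $Q$ of minimal total degree in $Y$. Then the series $S_i=(\partial_{Y_i}Q)[G]$ are not all zero. Let $v$ be the least of their orders in $a$, and set
$$
\pi(X)=\sum_i\big([a^v]S_i\big)X^i\in\mathbb C(\sigma)[X]\setminus\{0\}.
$$

For $n>v$, write $G=G_{<n}+R$, where $G_{<n}$ collects the terms of degree less than $n$. Taylor expansion at $G$ gives
$$
Q[G_{<n}]=-\sum_iS_i\,\mathcal D^iR+O(a^{2n}).
$$
Comparing the coefficients of $a^{n+v}$, we obtain
$$
\pi(n)\,G_n=-[a^{n+v}]\,Q[G_{<n}].
$$
The right-hand side is a polynomial in $G_0,\dots,G_{n-1}$. For all large $n$, $\pi(n)$ is a nonzero rational function of $\sigma$ of bounded degree, and every new pole of $G_n$ is one of its zeros. ∎

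**Proposition A.3.** *For $a,\sigma>0$, evaluate $T$ at $s_i(0)=a\zeta_i$ and $s_i(1)=az^2\zeta_i'$, where $z>0$ and one of the following holds.*

*(a) $\zeta_1=\zeta_2=\zeta_1'=1$, $\zeta_2'=e^{-1}$ and $z^2=e^{-1/\sigma}$.*

*(b) $\zeta_1>\zeta_2>0$ are arbitrary constants, $\zeta_i'=\zeta_i$, and*
$$
z^2=\frac{e^{-\ell(a)/\sigma}}{1+a\zeta_1},\qquad\ell(a)=\log\frac{1+a\zeta_1}{1+a\zeta_2}.
$$

*The resulting function $T(a,\sigma)$ is not DA in $a$.*

*Proof.*

**1. Degeneration.** Call a function *negligible* if it and each of its $a$-derivatives are $O(\sigma^p)$ for every $p$ as $\sigma\searrow0$, uniformly for $a\in[1,2]$. In both cases $z$ is negligible.

We have
$$
2\beta_i=\log z^2+\log(\zeta_i'/\zeta_i)+\log(1+a\zeta_i)-\log(1+az^2\zeta_i').
$$
In case (a), put $\ell=1$ and $u_i(a)=i-1-\log(1+a)$. In case (b), put $u_i(a)=i-1$. In both cases $u_1(0)=0$, $u_2(0)=1$, and
$$
-2\sigma\beta_i/\ell=1+\sigma u_i(a)+\text{negligible}.
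$$
In particular, Lemma A.1 applies for small $\sigma$. The quantities $x_i(1)$, $p_i$, $\kappa_i$ and $\alpha-\frac{1+\sigma u_2}{1+\sigma u_1}$ are all negligible. Since $\Phi$ is holomorphic and vanishes at $x=0$, the function $T+G$ is negligible, where
$$
G(a,\sigma)=\Phi\Big(\frac{a\zeta_1}{1+a\zeta_1},\frac{a\zeta_2}{1+a\zeta_2};\ \frac{1+\sigma u_2(a)}{1+\sigma u_1(a)},\ 0\Big).
$$
This function is analytic on a connected neighborhood of $[0,2]\times\{0\}$.

Suppose that $T$ is DA in $a$, and let $Q$ be a relation (6) for $-T$. Then $Q(G,\dots,\partial_a^rG)$ is negligible. It is also analytic across $\sigma=0$, so it vanishes identically. Hence the Taylor series of $G$ at $a=0$ satisfies (6) for all small $\sigma$.

**2. Poles.** The $(j,l)$ term of $G$ is
$$
w_jw_l\Big[h_l+(h_j-h_l)\frac{l(1+\sigma u_2)}{j+l+\sigma(ju_1+lu_2)}\Big]\frac{\zeta_1^j\zeta_2^l\,a^{j+l}}{(1+a\zeta_1)^j(1+a\zeta_2)^l}.
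$$
It vanishes if $jl=0$. Otherwise it is divisible by $a^{j+l}$, and its Taylor coefficients in $a$ are rational in $\sigma$. Their only possible pole is $\sigma=-(j+l)/l$. Thus $G\in\mathbb C(\sigma)[[a]]$, and (6) holds in this ring.

Let $n$ be an odd prime, $1\le l<n$ and $j=n-l$. The fraction $n/l$ is in lowest terms. Among the terms $(j',l')$ with $j'+l'\le n$, only $(j,l)$ can therefore have a pole at $-n/l$. Its coefficient of $a^n$ is
$$
w_jw_l\,\zeta_1^j\zeta_2^l\Big[h_l+(h_j-h_l)\frac{l(1+\sigma)}{n+l\sigma}\Big].
$$
This does have a pole at $-n/l$, because $h_j\ne h_l$ and $l(1+\sigma)=-j\ne0$ there.

Hence $G_n$ has at least $n-1$ poles that no earlier coefficient has. This contradicts Lemma A.2. ∎

### A.5. Proof of Theorem 3.3

After a rotation, $\Delta m$ is a nonzero multiple of $e_1+e_2$. Put
$$
F(a,\Sigma_0,\Sigma_1)=\Delta m^\top H(a\Sigma_0,a\Sigma_1)\Delta m.
$$
Since $V$ is DA, (3) and Lemma 3.2 show that each function in the theorem is DA exactly when $F(\cdot,\Sigma_0,\Sigma_1)$ is.

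We first show that no single relation (6) in $a$ holds for all pairs. If one did, then the derivatives of $F$ in $(\Sigma_0)_{12}$ and $(\Sigma_1)_{12}$ would also be DA in $a$, by Lemma 3.2. At diagonal pairs, these derivatives are nonzero constant multiples of $aJ_0(a\Sigma_0,a\Sigma_1)$ and $aJ_1(a\Sigma_0,a\Sigma_1)$. By (10), $T(a\Sigma_0,a\Sigma_1)$ would satisfy one relation (6) for all diagonal pairs. This contradicts Proposition A.3(a), in which $z$ does not depend on $a$.

Consequently, for each nonzero integer polynomial $Q$ there is an $a_Q>0$ such that
$$
(\Sigma_0,\Sigma_1)\mapsto Q(F,\dots,\partial_a^rF)(a_Q,\Sigma_0,\Sigma_1)
$$
is a nonzero analytic function on the connected set $\mathrm{Sym}_+^2$. Its zero set is closed, nowhere dense and null. By Lemma 3.2(2), every pair for which $F(\cdot,\Sigma_0,\Sigma_1)$ is DA belongs to one of these countably many sets. ∎

### A.6. Proof of Theorem 3.5

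If the model commutes, one orthogonal matrix diagonalizes it. The divergence is then DA by (3)–(5) and Lemma 3.2.

Now suppose that the model does not commute. We claim that $[S,\partial_iS]\ne0$ at some point, for some $i$. Assume otherwise, and consider a ball on which the number of distinct eigenvalues of $S$ is maximal. Each spectral projection $\Pi$ is smooth there and commutes with $\partial_iS$. Differentiating $[S,\Pi]=0$ shows that $\partial_i\Pi$ commutes with $S$, and hence with $\Pi$. Differentiating $\Pi^2=\Pi$ then gives $(I-2\Pi)\partial_i\Pi=0$, so $\Pi$ is constant. The model therefore commutes on this ball, and by analyticity everywhere. This proves the claim.

Fix such a point $\theta_*$ and put $Y=\partial_iS(\theta_*)$. In a suitably ordered orthonormal eigenbasis of $S(\theta_*)$, the first two eigenvalues satisfy $\zeta_1>\zeta_2$, and $Y_{12}\ne0$.

Suppose that the divergence is DA on an open set, and hence everywhere. We absorb $\lambda$ into $a$ and $c$. Differentiating twice in $\Delta m$ shows that $H_{12}(aS(\theta),cS(\theta'))$ is DA. Differentiate it in $\theta_i$ or in $\theta_i'$, and set $\theta=\theta'=\theta_*$. It follows that $aY_{12}J_0$ and $cY_{12}J_1$, evaluated at $(aS(\theta_*),cS(\theta_*))$, are DA in $(a,c)$. By (10), so is $T$.

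The substitution $c=az(a,\sigma)^2$ from Proposition A.3(b) is elementary. Hence $T(a,\sigma)$ is DA, which contradicts that proposition. ∎

### A.7. Proof of Theorem 4.1

Let $\lambda=1$ and $\Lambda=1+\log k$. The letter $K$ denotes absolute constants, which may change from line to line.

**1. Extending the covariance curve.** From $\Sigma_1\succeq\Sigma_0/k$ we get $N_1\succeq\Sigma_0(\Sigma_0+kI)^{-1}$. By (4) and the operator monotonicity of the square root and the logarithm,
$$
2B\succeq-\log\big(I+(k-1)P_0\big).
$$
Reversing time gives $2B\preceq\log(I+(k-1)P_1)$. In particular, $2\|B\|\le\log k$.

For $0\le u\le1/k$, it follows that $e^{2uB}\succeq I+2uB\succeq I-P_0=N_0$, and likewise $e^{-2uB}\succeq N_1$. Extend $N_s$ by (7) and put $P_s=I-N_s$. Then
$$
0\preceq P_s\preceq I\qquad\text{for all }s\in\mathcal I:=[-1/k,\,1+1/k].
$$

**2. A matrix Harnack inequality.** Let $t\in[0,1]$, $s\in\mathcal I$ and $\gamma\in(0,1]$ be such that $s'=t-\gamma(s-t)\in\mathcal I$. We claim that, for every bounded smooth $g\colon\mathbb R\to\mathbb R$ with $g(0)=0$,
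$$
g\big(2(s-t)B\big)\preceq\frac{K_g}\gamma P_t,\qquad\text{and}\qquad P_s\preceq\frac K\gamma P_t, \tag{12}
$$
where $K_g$ depends only on $g$.

Choose $L\ge|g'(0)|$ such that $g(x)+g(x)^2\le g'(0)x+L(e^x-1-x)$ for all real $x$. Then choose $\varepsilon\in(0,\frac12]$ with $3\varepsilon L\le1$ and $\varepsilon\sup|g|\le\frac12$.

For $u\in\mathcal I$, the bound $N_u\preceq I$ is equivalent to $N_t^{1/2}e^{2(u-t)B}N_t^{1/2}\preceq I$. Average this inequality with weight $\varepsilon\gamma L$ at $u=s$, weight $\varepsilon(L-g'(0))$ at $u=s'$, and the remaining weight at $u=t$. This gives $N_t\preceq\psi(2(s-t)B)^{-1}$, where
$$
\begin{aligned}
\psi(x)&=1+\varepsilon\gamma L(e^x-1)+\varepsilon(L-g'(0))(e^{-\gamma x}-1)\\
&\ge1+\varepsilon\gamma\big(g(x)+g(x)^2\big)\ \ge\ \big(1-\varepsilon\gamma g(x)\big)^{-1}.
\end{aligned}
$$
The first claim follows with $K_g=1/\varepsilon$.

For the second claim, let $U=\tanh((s-t)B/2)$. Since $(I-U)e^{(s-t)B}=I+U$, we have
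$$
(I-U)P_s(I-U)=(I+U)P_t(I+U)-4U.
$$
Using $0\preceq P_s,P_t\preceq I$, we obtain
$$
P_s\preceq2(I-U)P_s(I-U)+2U^2\preceq4P_t+6U^2-8U.
$$
Now apply the first claim to $g(x)=6\tanh^2(x/4)-8\tanh(x/4)$.

**3. Consequences.** Put $\tau(t)=\min(t,1-t)+1/k$ and $\omega(t)=\|C_t^{1/2}BC_t^{1/2}\|$. Then, for $t\in[0,1]$,
$$
\omega(t)\le K\Big(\Lambda+\frac1{\tau(t)}\Big),\qquad P_{1/2}\preceq\frac K{\tau(t)}P_t,\qquad P_0\preceq\frac K{1-t+1/k}P_t. \tag{13}
$$
For the first bound, use (12) with $\gamma=1$, $s=t+\min(\tau(t),1/\Lambda)$ and $g(x)=\pm x$ on $[-1,1]$. For the second, take $s=\frac12$ and $\gamma=\min(1,\tau(t))$. For the third, take $s=0$ and $\gamma=\min(1,1-t+1/k)$.

Let $E(t)=r_t^\top C_tr_t=\|\dot m_t\|_{P_t}^2$, so that $\Delta m^\top H\Delta m=\int_0^1tE(t)\,dt$. By (2),
$$
|\dot E|=\big|2r_t^\top(C_t+\Sigma_t)BC_tr_t\big|\le4\omega E. \tag{14}
$$

**4. Lower bound.** On $[0,1/k]$ we have $\omega\le Kk$, so $E$ varies there by at most a bounded factor. Hence $\int_0^1(t+1/k)E\,dt\le K\int_0^1tE\,dt$. By (13) and the Cauchy–Schwarz inequality,
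$$
\|\Delta m\|_{P_0}^2\le K\int_0^1\frac{dt}{(t+1/k)(1-t+1/k)}\int_0^1\Big(t+\frac1k\Big)E\,dt\le K\Lambda\,\Delta m^\top H\Delta m.
$$

**5. Upper bound.** Normalize $\|\Delta m\|_{P_0}=1$. Let $\dot\xi_t=C_tB\xi_t$ with $\xi_0=N_0\Delta m$. By (2), $\xi_t^\top\Sigma_t^{-1}\xi_t$ is constant, so
$$
\|\xi_t\|_{P_t}^2\le\xi_t^\top\Sigma_t^{-1}\xi_t=\Delta m^\top N_0P_0\Delta m\le1,\qquad\|\dot\xi_t\|_{P_t}\le\omega(t).
$$

Consider the curve $m_t+\xi_t$ on $[0,\frac12]$ and the curve $m_t$ on $[\frac12,1]$. Both solve $\dot x=C_t\nabla f(x)$. Let $\mathcal E$ be the sum of their energies $\int\|\dot x\|_{P_t}^2\,dt$, and let a star denote evaluation at $t=\frac12$. By (8),
$$
\mathcal E=\big[f(m_1)-f(m_0+\xi_0)\big]+\big[f(m_*+\xi_*)-f(m_*)\big]. \tag{15}
$$
The two increments of the argument are $P_0\Delta m$ and $\xi_*$. Both have $P_*$-norm at most $1$.

By (13) and $\int_0^1dt/\tau\le K\Lambda$, each of the two curves has $P_*$-length at most $K\sqrt{\Lambda\mathcal E}$. All four points in (15) therefore lie in the $P_*$-ball of radius $1+K\sqrt{\Lambda\mathcal E}$ around $m_*$.

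Since $\omega\le K\Lambda$ on $[\frac12,\frac34]$, (14) gives $E(\frac12)\le K\Lambda\mathcal E$. Hence, on that ball,
$$
\|\nabla f(x)\|_{C_*}\le\sqrt{E(\tfrac12)}+\omega(\tfrac12)\|x-m_*\|_{P_*}\le K\Lambda+K\Lambda^{3/2}\sqrt{\mathcal E}.
$$
By (15), $\mathcal E\le K\Lambda+K\Lambda^{3/2}\sqrt{\mathcal E}$, and so $\mathcal E\le K\Lambda^3$. Finally, (13) gives $\int_0^{1/2}t\,\omega^2\,dt\le K\Lambda^2$. Therefore
$$
\Delta m^\top H\Delta m\le2\mathcal E+2\int_0^{1/2}t\,\omega(t)^2\,dt\le K\Lambda^3.\qquad∎
$$

## B. Further Directions and Limitations

Theorem 3.3 concerns almost every pair of covariances. We do not know whether $\lambda\mapsto H_\lambda$ is differentially transcendental for every individual non-commuting pair.

Definition 3.1 does not cover the Gamma function or general integrals with parameters. Our theorems do not exclude representations of those kinds, and they place no obstacle to numerical evaluation.

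We do not claim that the powers of $1+\log k$ in Theorem 4.1 are optimal. The optimal power in the upper bound lies between one and three, and the logarithm in the lower bound may be removable.
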